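# Sign Extinction and Optimization Thresholds for Nonlinear Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparametrized network can interpolate noisy labels, but training does not always find an interpolator. Boursier and Flammarion named *optimization threshold* the sample size beyond which it fails to do so. They proved that one exists, with $n\gtrsim d^3\log d$ samples, for a linear teacher whose inputs have a margin. This paper proves that a threshold exists for a nonparametric family of teachers, without margin and as soon as $n\gtrsim d$. When the function driving early alignment is positive on the sphere, all neurons with a negative output weight reach the origin in finite time. If they stay there, the generalization gap remains of order $\sqrt{(d+\log n)/n}$ at every width and at all times. A polynomial threshold persists if they leave the origin together. We then show that training forever, without regularization, can be consistent. It learns an open set of multi-neuron teachers at the parametric rate up to logarithms, and it learns every teacher network once a known baseline is added to the labels.

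## 1 Introduction

Why a network with more parameters than samples should generalize from noisy data is still poorly understood. Existing guarantees mostly stop training before the noise is fitted (Ji et al., 2021; Kuzborskij and Szepesvári, 2022), or modify the activation or the initialization so that fitting it is harmless (Haas et al., 2023; Park et al., 2025). Without such measures, interpolation in fixed dimension typically leaves an excess risk that does not vanish (Mallinar et al., 2022).

Experiments point to a third possibility. Diffusion models and in-context learners stop memorizing once their training set is large enough (Kadkhodaie et al., 2024; Raventós et al., 2023). Boursier and Flammarion (2025b) proposed an explanation based on optimization: past some sample size, training ends at a spurious stationary point that generalizes well. They proved this for two-layer ReLU networks of any width, when the teacher is linear and no input lies close to its zero set. They observed the same behavior for a teacher with five ReLU neurons and Gaussian inputs, and expected it to be general.

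Their proof confines all neurons to two activation cones, in which the network is linear. The non-convergence results of Holzmüller and Steinwart (2022) and Boursier and Flammarion (2025a) also end at essentially linear predictors. This approach does not apply when the kinks of the network keep moving through the data. Qiao et al. (2024) do handle nonlinear univariate targets, but rely on large step sizes.

**Contributions.** We identify a mechanism that does not confine the useful neurons. The early phase can eliminate one *sign* of output weights. The surviving neurons are free to learn features, but they can no longer cancel each other, and fitting noise requires such cancellations. Our results are summarized below.

**Theorem (Informal).** *Train a two-layer ReLU network by gradient flow from a small dominated initialization, with the convention that dead neurons stay dead.*

1. *If $\mathbb E[y\,\sigma(w^\top x)]>0$ for all $w\ne0$ and $n\gtrsim d$, then at every width the training loss never falls appreciably below the noise level, and the test loss never appreciably increases.*
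2. *For Gaussian inputs and each $k\le d$, there is an open set of teachers with $k$ opposite pairs of neurons on which the excess risk at infinite time is $O(\log^4 n/n)$.*
3. *For Gaussian inputs and any teacher network, adding a suitable known baseline to the labels makes the infinitely trained network consistent.*

The first item covers the five-neuron teacher mentioned above. We do not prove that this particular teacher is recovered, only that it is recovered if the excess risk ever falls below a fixed constant. Section 4.2 discusses this limitation and the role of the convention.

## 2 Preliminaries

We follow the setting of Boursier and Flammarion (2025b).

### 2.1 Notations

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge2$. Write $\sigma(z)=\max(z,0)$ and $\sigma_w(x)=\sigma(w^\top x)$. The symbols $P$ and $P_n$ denote the population and sample averages. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. Positive constants $c,C$ may change from line to line, and never depend on the sample size, the width or the time. Finally,
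$$\varepsilon_n=\sqrt{(d+\log n)/n},\qquad \varepsilon_n'=\sqrt{d\log n/n}.$$

### 2.2 Setting

The samples $(x_k,y_k)_{k\in[n]}$ are i.i.d. copies of $(x,y)$. The teacher is $f^\star(x)=\mathbb E[y\mid x]$, the noise is $\eta=y-f^\star(x)$, and $\varsigma^2=\mathbb E\eta^2$. For $\theta=(a_j,w_j)_{j\in[m]}$, the network is $h_\theta=\sum_j a_j\sigma_{w_j}$. Along a trajectory we write $h_t=h_{\theta(t)}$ and
$$L_n(t)=\tfrac12P_n(y-h_t)^2,\qquad \mathcal E(t)=\|h_t-f^\star\|^2 .$$
The test loss is $(\varsigma^2+\mathcal E(t))/2$. If $x$ has a density and $m\ge n$, the minimal training loss is almost surely zero, because the vectors $(\sigma_w(x_k))_k$ span $\mathbb R^n$.

### 2.3 Early alignment dynamics

**Initialization.** We use a *dominated* initialization of scale $\lambda$:
$$|a_j(0)|=\lambda/\sqrt m,\qquad \|w_j(0)\|\le |a_j(0)|/2. \tag{1}$$
This includes the scheme used in the main theorem of Boursier and Flammarion (2025b).

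**Neuron dynamics.** A *solution* is a locally absolutely continuous curve such that, for almost every $t$,
$$\dot a_j=g_t(w_j),\qquad \dot w_j=\frac{a_j}{n}\sum_{k}\chi_{jk}\,(y_k-h_t(x_k))\,x_k, \tag{2}$$
where $g_t(w)=P_n[(y-h_t)\sigma_w]$ and $\chi_{jk}\in\partial\sigma(w_j^\top x_k)$. Every Clarke subgradient flow of the training loss is a solution. The derivative of $w_j^\top x_k$ vanishes almost everywhere on its zero set, so the chain rule gives
$$\dot L_n=-\|\dot\theta\|^2,\qquad \tfrac{d}{dt}\|w_j\|^2=\tfrac{d}{dt}a_j^2=2a_jg_t(w_j).$$
Hence $|a_j|\ge\|w_j\|$ and $|a_j|\ge\frac{\sqrt3}{2}|a_j(0)|$ at all times. The sign of $a_j$ is constant, and we call the neuron *positive* or *negative* accordingly.

A solution is *absorbing* if a neuron stops forever once $w_j^\top x_k\le0$ for all $k$. This corresponds to the choice $\sigma'(0)=0$ for such neurons. Similar conventions appear in Boursier and Flammarion (2025a) and Town et al. (2026). Absorbing solutions exist: follow any solution until a neuron dies, freeze that neuron, and continue with the others.

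**Early alignment.** While the output is small, $g_t$ is close to $G_n(w)=P_n[y\sigma_w]$. The early phase is thus driven by this function, whose population version is
$$G(w)=\mathbb E[y\,\sigma(w^\top x)].$$
Earlier analyses study its critical directions. We use its sign.

## 3 Sign extinction and optimization threshold

**Assumption 1.** There are $K,\gamma>0$ such that for all $u\in\mathbb S$,

1. $y$ and $u^\top x$ have sub-Gaussian norm at most $K$;
2. $G(u)\ge\gamma$.

No symmetry, margin or density is required, and the case $G\le-\gamma$ is symmetric. For Gaussian inputs, the second condition holds by compactness whenever $f^\star\ge0$ and $f^\star$ does not vanish on an entire half-space. It therefore holds for every teacher with positive output weights and at least two distinct neuron directions. If $f^\star$ is a fixed function of a few coordinates, $\gamma$ can be chosen independently of $d$.

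**Theorem 1.** *Under Assumption 1, there are $\lambda^\star$ and $C$, depending only on $K$ and $\gamma$, such that for $n\ge Cd$ the following holds with probability at least $1-C/n$. For every $m$, every $\lambda\le\lambda^\star$ and every initialization satisfying (1):*

1. *in every solution, all negative neurons have $w_j(\tau)=0$ at time $\tau=2/\gamma$;*
2. *in every absorbing solution and for all $t\ge0$,*
$$\sum_j|a_j(t)|\,\|w_j(t)\|\le C,\qquad \big|2L_n(t)-\varsigma^2-\mathcal E(t)\big|\le C\varepsilon_n .$$

*In particular, absorbing solutions satisfy, for all $t\ge0$,*
$$2L_n(t)\ge\varsigma^2-C\varepsilon_n,\qquad \mathcal E(t)\le\min_{s\le t}\mathcal E(s)+2C\varepsilon_n. \tag{3}$$

The first inequality in (3) is the optimization threshold. The second says that training forever is almost as good as the best possible early stopping. The proof is in Appendix B.

Three complements are proved in Appendix C. The first shows that the behavior is the opposite when $n\le d$: a sample is then either memorized with its noise or ignored.

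**Proposition 1.** *If the inputs are linearly independent, every solution started from (1) satisfies, for all $k$,*
$$\int_0^\infty\min\{|h_t(x_k)-y_k|,\,|h_t(x_k)|\}^2\,dt<\infty .$$

The second shows that a threshold exists even if negative neurons come back to life. At time $\tau$, all their normalized weights $w_j/a_j$ are equal, and they obey the same differential inclusion. Call a solution *coherent* if they remain equal afterwards.

**Proposition 2.** *Let $x\sim\mathcal N(0,I_d)$. Under the conditions of Theorem 1 and with probability at least $1-C/n$, every coherent solution satisfies, for all $t\ge\tau$,*
$$\mathbb E_x\min\{(h_t-f^\star)^2,1\}\le 2L_n(t)-\varsigma^2+C\big((d+\log n)^2\varepsilon_n'\big)^{1/9}.$$

The left side is nonnegative, so this gives a threshold of order at most $d^5\log d$.

The third concerns networks with biases, for which dead neurons form a cone with nonempty interior.

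**Proposition 3.** *Let $x=(z,1)$, where $z$ has a density, and assume $y>0$ and $\mathbb Ey^2<\infty$. There are $\lambda_n^\star>0$ and $\delta_n$, depending only on the sample, with $\delta_n\to0$ almost surely, such that the following holds. For every $m$ and $\lambda\le\lambda_n^\star$, every absorbing solution started from (1) satisfies $2L_n(t)\ge\varsigma^2-\delta_n$ for all $t$.*

## 4 Learning nonlinear teachers without early stopping

By (3), a small risk that is reached once is kept forever. This section shows that it is reached. We take $x\sim\mathcal N(0,I_d)$, assume that $y$ has sub-Gaussian norm at most $K$, and initialize
$$a_j(0)=\pm\frac{\lambda}{\sqrt m},\qquad w_j(0)=\frac{\lambda}{2\sqrt m}u_j, \tag{4}$$
with independent uniform signs and independent uniform directions $u_j\in\mathbb S$.

We begin with finite teachers. Let $v_1,\dots,v_k\in\mathbb S$ be linearly independent, let $V=\{\pm v_1,\dots,\pm v_k\}$, and set
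$$f^\star=\sum_{v\in V}\nu_v\sigma_v, \tag{5}$$
where the weights $\nu_v$ are nonnegative and at least two are positive.

**Theorem 2.** *For a teacher (5), there are $\lambda^\star,\epsilon_0,C$, depending on $d$, $K$ and the teacher, with the following properties.*

1. *With probability at least $1-C/n$, for every $m$, every $\lambda\le\lambda^\star$ and every absorbing solution: if $\mathcal E(t_0)\le\epsilon_0$ for some $t_0\ge\tau$, then*
$$\mathcal E(t)\le C\Big(\frac{\log^4n}{n}+\frac1{t-t_0}\Big)\qquad\text{for all }t>t_0 .$$
2. *Fix $k\le d$ and a small enough $\lambda$. For every teacher in some neighborhood of $v_i=e_i$, $\nu_v=\frac1{2k}$, such a time $t_0$ exists with probability tending to $1$ as $\min(n,m)\to\infty$. It can be chosen independently of $n$ and $m$.*

The width may thus be arbitrarily larger than $n$, and the final risk is that of a parametric estimator up to logarithms.

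We next consider an infinite-dimensional class. For $u$ uniform on $\mathbb S$ and $\xi\in L^4(\mathbb S)$, define
$$\rho=\mathbb E_u[\sigma_u],\qquad f_\xi=\mathbb E_u[\xi(u)\sigma_u].$$
The *baseline* $\rho(x)$ is a multiple of $\|x\|$.

**Theorem 3.** *Fix $\lambda\le\lambda^\star(K)$. There are $c,C$, depending only on $K$ and $\lambda$, such that the following holds. Let $\xi\in L^4(\mathbb S)$ and assume*
$$\omega:=\|f^\star-\rho-f_\xi\|^2+\|\xi\|_4^3+\varepsilon_n'+m^{-1/2}\le c .$$
*With probability at least $1-C(n^{-1}+m^{-1/2})$, every absorbing solution satisfies $\mathcal E(t)\le C\omega$ for all $t\ge\omega^{-1/3}$.*

Any regression problem can be put in this form by changing its labels.

**Corollary 1.** *Let $f^\star$ be arbitrary, $m\ge n$ and $M=(n/(d\log n))^{1/6}$. Train on the labels $\rho(x_k)+y_k/M$, with $\lambda$ small and fixed, and predict with $\hat f_t=M(h_t-\rho)$. For any $\xi$ and $n$ large enough, with probability at least $1-C/\sqrt n$, every absorbing solution satisfies*
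$$\sup_{t\ge M}\|\hat f_t-f^\star\|^2\le C\|f^\star-f_\xi\|^2+C(1+\|\xi\|_4^3)\Big(\frac{d\log n}{n}\Big)^{1/6}.$$
*In particular, the left side tends to $0$ in probability whenever $f^\star$ is in the $L^2$ closure of two-layer networks, with output weights of any signs.*

The bound is Theorem 3 applied with $\xi/M$. The last claim holds because each $\sigma_v$ is an $L^2$ limit of functions $f_\xi$.

### 4.1 Sketch of proofs

During the early phase, $g_t(w)\ge\frac\gamma2\|w\|$ in every direction. The hidden weight of a negative neuron then shrinks at speed at least $\frac\gamma2|a_j|$. Domination keeps $|a_j|$ away from zero, so the origin is reached in finite time.

Afterwards, the correlation of the network with the labels is $\sum_ja_jG_n(w_j)$, a sum of positive terms. Since the training loss decreases, this correlation is bounded, and so is the norm of the network. Uniform convergence gives Theorem 1.

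For the first item of Theorem 2, a test function shows that a positive network close to the teacher has most of its mass near $V$. This yields a lower bound on the gradient that does not depend on the width. It also localizes the effect of the noise.

For the second item and for Theorem 3, we compare training with a reference trajectory in which neurons follow the early alignment field at a decreasing speed. The comparison is needed only on a finite time interval, since (3) covers all later times. Complete proofs are in Appendices D to F.

### 4.2 Discussion

**Absence of interpolation.** Deactivation of negative neurons appears in analyses of specific datasets (Chistikov et al., 2023; Boursier and Flammarion, 2025a). The regularizing effect of nonnegative coefficients is also known, for least squares (Slawski and Hein, 2013) and for two-layer networks (Gamarnik et al., 2022), where nonnegativity is assumed. Theorem 1 shows that unconstrained training creates this structure for a broad class of distributions. On the other side of the threshold, Dana et al. (2025) prove interpolation when $d$ is at least of order $n^2$, up to logarithms.

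**Simplicity bias.** The bias found here is toward convex functions, and it is not always beneficial. For Gaussian inputs, the teacher $|e_1^\top x|-\frac12|e_2^\top x|$ satisfies Assumption 1 with $\gamma=\frac1\pi-\frac14$, by the kernel formula in Appendix D. It is not convex, so absorbing solutions stay at a positive distance from it for all large $n$, at every width. Corollary 1 removes this obstruction by adding a convex baseline.

**Improved test loss.** Our gradient lower bound adapts the local theory of Zhou et al. (2021), who study noiseless positive teachers with absolute value activations. The teacher at the center of Theorem 2 belongs to the class studied by Li et al. (2020) with a truncated algorithm. The proof of Theorem 3 uses a reference point argument in the spirit of Ji and Telgarsky (2020), and the part $f_\xi$ is learned in a lazy regime. What is new is that the guarantees hold with label noise, for infinite training time, and at widths where interpolators exist.

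**Limitations and generality.** We do not prove that every positive teacher is learned. The population loss of positive networks has spurious local minima at arbitrary width (Zimmermann et al., 2026), so this would need further ideas. Linear teachers have an odd $G$, so Theorem 1 complements the result of Boursier and Flammarion (2025b) and does not contain it.

Domination is essential to our argument, because Gaussian initializations allow output weights to change sign. Finally, solutions of (2) are not unique, and our long-time results concern absorbing or coherent ones. Gradient descent with a finite step does not land exactly on the origin, and we do not prove that its small-step limits are coherent.

## 5 Conclusion

An optimization threshold requires neither a linear teacher nor a margin. It is enough that early alignment eliminates one sign of neurons, which happens with order $d$ samples whenever $G$ does not vanish on the sphere. The network can then learn nonlinear teachers and be trained indefinitely without overfitting. The main open case is that of nonlinear teachers for which $G$ changes sign, when no baseline is added.

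# Appendix

## A Concentration bounds

Let $\mathcal F=\{1,\sigma(y),\sigma(-y)\}\cup\{\sigma_u:u\in\mathbb S\}$. A linear combination of elements of $\mathcal F$ has *size* at most $B$ if its absolute coefficients sum to at most $B$. Thus $h_\theta$ has size at most $\sum_j|a_j|\|w_j\|$, and $b^\top x=\sigma_b-\sigma_{-b}$ has size at most $2\|b\|$. The bounds below extend to such combinations by linearity.

**Lemma 1.** *Assume the first condition of Assumption 1. Each statement holds with probability at least $1-C/n$, uniformly over $\phi,\phi'\in\mathcal F$ and $u,v,b\in\mathbb S$.*

1. *If $n\ge d$, then $|(P_n-P)\phi\phi'|\le C\varepsilon_n$.*
2. *If $x\sim\mathcal N(0,I_d)$ and $\varepsilon_n'\le1$, then $|(P_n-P)\phi\phi'\mathbf 1_{u^\top x>\delta}|\le C\varepsilon_n'$ for all $\delta\in[0,1]$.*
3. *If $x\sim\mathcal N(0,I_d)$, $\alpha\in\{0,1\}$ and $\psi=(\alpha\mathbf 1_{u^\top x>0}-\mathbf 1_{v^\top x>0})\,b^\top x$, then*
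$$|(P_n-P)\phi\psi|\le C\Big(\|\psi\|\frac{\log n}{\sqrt n}+\frac{\log^2n}{n}\Big).$$

*Constants depend only on $K$, and also on $d$ in item 3. Items 2 and 3 remain true if the indicator involving $u$ takes arbitrary values in $[0,1]$ at samples lying on its boundary.*

*Proof.* 1. The map $(u,u')\mapsto\sigma_u\sigma_{u'}$ is $C$-Lipschitz for the sub-exponential norm. By Bernstein's inequality, the empirical process has mixed-tail increments for the metrics $C\|\cdot\|/\sqrt n$ and $C\|\cdot\|/n$, on a bounded subset of $\mathbb R^{2d}$. For such a process, chaining (Dirksen, 2015, Theorem 3.5) bounds the supremum by $C(\sqrt{(d+s)/n}+(d+s)/n)$ with probability at least $1-Ce^{-s}$. Take $s=\log n$. The other products are handled in the same way.

2. Take nets of mesh $n^{-3}$ for all unit vectors, and for thresholds in $[-1,2]$. Their product has log-cardinality at most $Cd\log n$, so Bernstein's inequality and a union bound prove the claim on the nets. With the required probability, all $\|x_k\|$ and $|y_k|$ are at most $n$. On the sample, any indicator, with any boundary values, then lies between two indicators of the net whose thresholds differ by $O(n^{-2})$. Since $\phi\phi'\ge0$, the empirical average is bracketed accordingly. By Cauchy–Schwarz, the expectations of both brackets are within $C/n$ of the target. Replacing $\phi,\phi'$ by net points also costs at most $C/n$.

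3. Restrict all functions to $\{\|x\|+|y|\le C\sqrt{\log n}\}$. This set contains the sample with the required probability, and the restriction changes expectations by $O(1/n)$. Now $\phi\psi$ is bounded by $C\log n$ and has variance at most $C\|\psi\|^2\log n$. Bernstein's inequality and a union bound give the claim on a net of mesh $n^{-3}$.

By a Chernoff bound, every slab $\{|u^\top x|\le n^{-2}\}$ with $u$ in the net contains at most $C\log n$ samples. Moving to the nearest net point, or changing boundary values, thus changes $P_n\phi\psi$ by at most $C\log^2n/n$. It changes $P\phi\psi$ and $\|\psi\|$ by $O(1/n)$. ∎

## B Proof of Theorem 1

Work on the event of Lemma 1(1). For $n\ge Cd$, there is a constant $\Lambda$ such that for all $u,u'\in\mathbb S$,
$$\tfrac34\gamma\le G_n(u)\le\Lambda,\qquad P_n\sigma_u\sigma_{u'}\le\Lambda,\qquad P_ny^2\le\Lambda .$$

**Phase 1: extinction.** Let $N=\sum_ja_j^2$, which bounds the size of $h_t$. Then $|g_t(w)-G_n(w)|\le\Lambda N\|w\|$. As long as $N\le\gamma/(4\Lambda)$,
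$$\tfrac\gamma2\|w\|\le g_t(w)\le2\Lambda\|w\|,\qquad \dot N=2\sum_ja_jg_t(w_j)\le4\Lambda N .$$
Choose $\lambda^\star$ such that $(\lambda^\star)^2e^{4\Lambda\tau}<\gamma/(4\Lambda)$. Since $N(0)=\lambda^2$, these inequalities hold on $[0,\tau]$. For a negative neuron with $w_j\ne0$,
$$\frac{d}{dt}\|w_j\|=\frac{a_jg_t(w_j)}{\|w_j\|}\le-\frac{\sqrt3\,\gamma}{4}|a_j(0)| .$$
As $\|w_j(0)\|\le|a_j(0)|/2$, the neuron reaches the origin by time $2/(\sqrt3\gamma)<\tau$. The same inequality prevents it from leaving before $\tau$.

**Phase 2: all later times.** In an absorbing solution, only positive neurons contribute for $t\ge\tau$. Hence
$$\tfrac34\gamma\sum_j|a_j|\|w_j\|\le\sum_ja_jG_n(w_j)=P_n[yh_t]\le\sqrt{P_ny^2\cdot P_nh_t^2}\le C,$$
where the last step uses $L_n(t)\le L_n(0)\le C$. For $t\le\tau$, the size of $h_t$ is at most $N\le C$.

So $y-h_t$ has bounded size at all times, and $|(P_n-P)(y-h_t)^2|\le C\varepsilon_n$. This proves item 2. The inequalities (3) follow because $\mathcal E\ge0$ and $L_n$ is nonincreasing. ∎

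## C Proofs of Propositions 1, 2 and 3

### C.1 Proof of Proposition 1

Linear independence and the lower bound on $|a_j|$ give some $\alpha>0$, depending on the inputs and the initialization, such that
$$\|\dot w_j\|^2\ge\alpha\sum_{k:\,w_j^\top x_k>0}(y_k-h_t(x_k))^2 .$$
If $h_t(x_k)\ne0$, some neuron is active on $x_k$. The integrand is therefore at most $\|\dot\theta\|^2/\alpha=-\dot L_n/\alpha$. ∎

### C.2 Proof of Proposition 2

Choose $B=C\sqrt{d+\log n}$ such that $\mathbb P(\|x\|>B)\le n^{-2}$, and assume that all $\|x_k\|\le B$. Let $\delta=(B^4\varepsilon_n')^{2/9}$. We may assume that $\delta$ is small, since otherwise the claim is trivial.

By coherence, $h_t=\sum_jc_j\sigma_{u_j}-c_0\sigma_v$ for nonnegative coefficients and unit vectors. Let $h_{\rm far}$ be the sum of the terms with $\|u_j-v\|>\delta/B$. A Gaussian computation gives
$$P[\sigma_u\mathbf 1_{v^\top x<0}]=\frac{\|u-v\|^2}{4\sqrt{2\pi}} .$$
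We have $\varepsilon_n'=\sqrt\delta\,(\delta/B)^4$, so by Lemma 1(2) the empirical version is at least $c\delta^2/B^2$ for each far neuron. On $\{v^\top x<0\}$, $h_t\ge h_{\rm far}$. Since $P_nh_t^2\le C$, the size of $h_{\rm far}$ is at most $CB^2/\delta^2$.

Let $O=\{|v^\top x|>\delta\}$. On $O\cap\{\|x\|\le B\}$, the remaining neurons have the same activation as $v$. On that set, $h_t$ thus equals
$$\tilde h=h_{\rm far}+b^\top x\,\mathbf 1_{v^\top x>0}$$
for some $b\in\mathbb R^d$. By Lemma 1(2),
$$c\|b\|^2\le P_n[(b^\top x)^2\mathbf 1_{v^\top x>\delta}]\le2P_nh_t^2+2P_nh_{\rm far}^2\le CB^4/\delta^4 .$$
On each of the two half-spaces forming $O$, the function $y-\tilde h$ therefore has size at most $CB^2/\delta^2$. Applying Lemma 1(2) on both,
$$2L_n(t)\ge P[(y-\tilde h)^2\mathbf 1_O]-C\sqrt\delta=P[\eta^2\mathbf 1_O]+P[(f^\star-\tilde h)^2\mathbf 1_O]-C\sqrt\delta .$$
The complement of $O$ has probability at most $\delta$. The first term is thus at least $\varsigma^2-C\sqrt\delta$, and the second is at least $P\min\{(h_t-f^\star)^2,1\}-\delta-n^{-2}$. ∎

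### C.3 Proof of Proposition 3

Let $\underline y=\min_ky_k$ and $\tau_n=3n/\underline y$. As in Appendix B, Grönwall's inequality shows that $|h_t(x_k)|\le\underline y/2$ on $[0,\tau_n]$, provided $\lambda$ is below a threshold depending only on the sample. All residuals are then at least $\underline y/2$.

For a negative neuron, $\|w_j\|$ is nonincreasing on this interval, so its last coordinate can decrease by at most $|a_j(0)|$. While the neuron is active on some sample, that coordinate decreases at speed at least $\frac{\sqrt3}{4n}\underline y\,|a_j(0)|$. The neuron therefore dies before $\tau_n$. Afterwards, $h_t$ is a nonnegative convex function of $z$, and $P_nh_t^2\le9P_ny^2$.

For any function $h$, we have $P_n(y-h)^2\ge P_n\eta^2+2P_n\eta f^\star-2P_n\eta h$. By the law of large numbers and the monotonicity of $L_n$, it remains to show that $P_n\eta h\to0$ uniformly over these convex functions.

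The measures $\frac1n\sum_k\sigma(\pm\eta_k)\delta_{z_k}$ almost surely converge weakly to the same absolutely continuous measure. Weak convergence to an absolutely continuous limit is uniform over convex sets (Ranga Rao, 1962). Since sublevel sets of $h$ are convex, for fixed $M$,
$$P_n[\eta\min(h,M)]=\int_0^MP_n[\eta\mathbf 1_{h>s}]\,ds\to0$$
uniformly in $h$. By the Cauchy–Schwarz and Markov inequalities, the remainder satisfies
$$\big(P_n[\eta\,\sigma(h-M)]\big)^2\le P_nh^2\Big(\frac{P_nh^2}{M}+P_n[\eta^2\mathbf 1_{\eta^2>M}]\Big).$$
Let $n\to\infty$ and then $M\to\infty$. ∎

## D First results for Gaussian inputs

**Linearization.** Define $R_{u,v}=\sigma_u-\mathbf 1_{v^\top x>0}\,u^\top x$. It equals $|u^\top x|$ where the two activations differ, and vanishes elsewhere. For unit vectors at angle $\vartheta$, polar coordinates give
$$R_{u,v}\ge0,\qquad\|R_{u,v}\|\le\vartheta^{3/2},\qquad P[\|x\|R_{u,v}]\le C\sqrt d\,\vartheta^2. \tag{6}$$
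Let
$$J_\theta\Delta=\sum_j\big(\Delta a_j\,\sigma_{w_j}+a_j\mathbf 1_{w_j^\top x>0}\,\Delta w_j^\top x\big).$$
Then $\|J_\theta\|_{\rm op}\le\|\theta\|$ and $\|h_\theta-h_{\theta'}\|\le(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|$. On the event of Lemma 1(2), every solution satisfies, for almost every $t$,
$$\dot\theta=J_\theta^*(f^\star-h_\theta)+e,\qquad\|e\|\le C\varepsilon_n'(1+\|\theta\|^2)\|\theta\|. \tag{7}$$
Neurons at the origin contribute no error, since $\dot w_j=0$ almost everywhere on $\{w_j=0\}$.

**The alignment field.** Let $f=\int\sigma_v\,d\nu(v)$ for an even probability measure $\nu$ on $\mathbb S$. Set $G_f(w)=\langle f,\sigma_w\rangle$ and $\Gamma=\max_{\mathbb S}G_f$. The arc-cosine formula $\langle\sigma_u,\sigma_v\rangle=\frac1{2\pi}(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)$ gives, for $u\in\mathbb S$,
$$G_f(u)=\frac1{2\pi}\int\kappa\big((u^\top v)^2\big)\,d\nu(v),\qquad\kappa(p)=\sqrt{1-p}+\sqrt p\,\arcsin\sqrt p .$$
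The function $\kappa$ is increasing and strictly convex, with $\kappa(0)=1$. In particular $G_f\ge\frac1{2\pi}$ on $\mathbb S$.

The $j$-th block of $J_\theta^*f$ is $F(a_j,w_j)$, where
$$F(a,w)=(G_f(w),\,a\nabla G_f(w)),\qquad\nabla G_f(0):=0 .$$

**Lemma 2.** *Let $\Delta=(a-a',w-w')$ and $q\ge1$. If $a'<0$, or if $0<a'\le q\|w'\|$, then*
$$\langle F(a,w)-F(a',w'),\Delta\rangle\le2.8\,q\,\Gamma\|\Delta\|^2 .$$

*Proof.* The function $G_f$ is convex, nonnegative and positively homogeneous, so $\|\nabla G_f\|\le\Gamma$. The left side is at most
$$2\Gamma|\Delta a|\|\Delta w\|+a'\big(\nabla G_f(w)-\nabla G_f(w')\big)^\top\Delta w .$$
If $a'<0$, the last term is nonpositive by convexity.

Otherwise, note that the Hessian of $w\mapsto\langle\sigma_w,\sigma_v\rangle$ at $u\in\mathbb S$ is $\frac{\sin\vartheta}{2\pi}(I-uu^\top+bb^\top)$ for a unit vector $b$. Since $\sin\vartheta\le\kappa(\cos^2\vartheta)$, we get $\|\nabla^2G_f\|\le2\Gamma$ on $\mathbb S$. If $\vartheta'$ is the angle between $w$ and $w'$, with $\vartheta'=\pi$ when $w=0$, then
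$$\|\nabla G_f(w)-\nabla G_f(w')\|\le2\Gamma\min(\vartheta',1)\le\frac{2\Gamma}{\sin1}\,\frac{\|\Delta w\|}{\|w'\|}.$$
Finally $2/\sin1\le2.4$, and $2st+2.4t^2\le2.8(s^2+t^2)$ for all real $s,t$. ∎

**The reference trajectory.** Let $\zeta(s)=(a(s),w(s))$ solve $d\zeta/ds=F(\zeta)$ from $(\pm1,u/2)$, with a uniform sign and $u$ uniform on $\mathbb S$. A negative neuron reaches $w=0$ in bounded time and is stopped there.

For a positive neuron, write $\hat w=w/\|w\|$ and $\Psi(s)=\int_0^sG_f(\hat w)$. The direction $\hat w$ follows a time-changed gradient ascent of $G_f$ on $\mathbb S$, so $G_f(\hat w)$ is nondecreasing. Moreover,
$$a+\|w\|=\tfrac32e^{\Psi},\qquad a-\|w\|=\tfrac12e^{-\Psi},\qquad a/\|w\|\le1+e^{-s/\pi}. \tag{8}$$

Let $A(s)=\mathbb E[a(s)\|w(s)\|]$, which increases from $0$ to $\infty$. Let $\zeta_j$ be the copy of $\zeta$ with the sign and direction of neuron $j$ in (4). Define
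$$\dot s=1-\lambda^2A(s),\quad s(0)=0,\qquad\theta^0(t)=\tfrac{\lambda}{\sqrt m}\big(\zeta_j(s(t))\big)_{j\in[m]} .$$
Then $\theta^0(0)=\theta(0)$ and $\dot\theta^0=\dot s\,J_{\theta^0}^*f$.

## E Proof of Theorem 2

The constants in E.1 and E.2 are locally uniform in $(v_i,\nu_v)$ around any teacher whose weights are all positive, because they come from continuous positive functions and invertible Gram matrices.

### E.1 Positive networks close to the teacher

Let $h=\sum_jc_j\sigma_{u_j}$, with $u_j\in\mathbb S$, $c_j\ge0$ and $\sum_jc_j\le C$. Let $r=f^\star-h$. Let $v(j)$ be a point of $V$ nearest to $u_j$, at angle $\vartheta_j\le\pi/2$. Decompose
$$r=r_0-H,\qquad H=\sum_jc_jR_{u_j,v(j)}\ge0 .$$
Here $r_0$ belongs to the finite-dimensional space of functions $\sum_{v\in V}\mathbf 1_{v^\top x>0}\,b_v^\top x$.

**Lemma 3.** *Almost everywhere, $|r_0(x)|\le C\|r\|\|x\|$. For all $\delta>0$ and $v\in V$,*
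$$\sum_{j:\,\vartheta_j\ge\delta}c_j\le C\|r\|\delta^{-3/2},\qquad\Big|\sum_{j:\,v(j)=v}c_j-\nu_v\Big|\le C\|r\|^{1/2}.$$

*Proof.* Let $p$ be the Gaussian density and $\varphi(x)=p(x)\prod_i(v_i^\top x)^2$. Let $Q$ be the Laplacian of $\varphi$ divided by $p$, which is a polynomial. Integrating by parts, for $u\in\mathbb S$,
$$\langle Q,\sigma_u\rangle=\int_{u^\perp}\varphi .$$
This vanishes on $V$ and is positive elsewhere. If $u$ is at a small angle $\vartheta$ from $\pm v_i$, then on $u^\perp$ we have $v_i^\top x=\sin\vartheta\;b^\top x$ for a unit vector $b\in u^\perp$. By compactness, $\langle Q,\sigma_{u_j}\rangle\ge c\vartheta_j^2$. Since $\langle Q,f^\star\rangle=0$,
$$\sum_jc_j\vartheta_j^2\le C\langle Q,h\rangle=-C\langle Q,r\rangle\le C\|r\| . \tag{9}$$

By (6) and (9), $P[\|x\|H]\le C\|r\|$, and so $P[\|x\||r_0|]\le C\|r\|$. Equivalence of norms in finite dimension gives the pointwise bound on $r_0$. It follows that $\|H\|\le C\|r\|$.

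Suppose that $\vartheta_j\ge\delta$, and write $u_j=\cos\vartheta_j\,v(j)+\sin\vartheta_j\,b$. On the event $\{-\delta<v(j)^\top x<0,\ b^\top x\ge3\}$, which has probability at least $c\delta$, we have $R_{u_j,v(j)}\ge\delta/2$. Therefore
$$c\delta^2\sum_{\vartheta_j\ge\delta}c_j\le\sum_{v\in V}P[H\mathbf 1_{|v^\top x|\le\delta}]\le C\sqrt\delta\,\|r\| .$$

Finally, (9) and Cauchy–Schwarz give $\|h-\sum_jc_j\sigma_{v(j)}\|\le\sum_jc_j\vartheta_j\le C\|r\|^{1/2}$. The last claim follows because the functions $(\sigma_v)_{v\in V}$ are linearly independent. Indeed, in a vanishing combination, the kinks force opposite coefficients on $v_i$ and $-v_i$, which leaves a linear relation among the $v_i$. ∎

Integrating the tail bound of Lemma 3 over the levels of $\vartheta_j^{3/2}$ between $1/n$ and $2$ gives
$$\sum_jc_j\vartheta_j^{3/2}\le C(\|r\|\log n+1/n). \tag{10}$$

### E.2 Final convergence: proof of item 1

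We may assume that $n$ is large. Work on the events of Theorem 1 and Lemma 1(3). For $t\ge t_0$, the network is as in E.1, with $c_j=a_j\|w_j\|$ and $u_j=w_j/\|w_j\|$. Neurons with $w_j=0$ are omitted. By (3), $\|r\|^2\le2\epsilon_0$.

Fix such a time, with $r\ne0$. Take $\delta^{3/2}=C_0\|r\|$, with $C_0$ large and then $\epsilon_0$ small. By Lemma 3, whenever $\nu_v>0$, the set $I_v=\{j:v(j)=v,\ \vartheta_j<\delta\}$ satisfies $\sum_{I_v}c_j\ge\nu_v/2$. Choose weights $0\le\pi_j\le2c_j$, supported on these sets, with $\sum_{I_v}\pi_j=\nu_v$. Define
$$\Delta w_j=\pi_jv(j)/a_j-w_j .$$
Then $\sum_j\|\Delta w_j\|^2\le9\sum_j\|w_j\|^2\le9\sum_jc_j\le C$. By (2),
$$\sum_j\dot w_j^\top\Delta w_j=P_n[(y-h)(r-E)],\qquad E=\sum_j\pi_jR_{v(j),u_j}, \tag{11}$$
where the indicators in $E$ take the values $\chi_{jk}$ at boundary samples.

Since $E\ge0$ and $r\le r_0$, Lemma 3 and (6) give
$$\langle r,E\rangle\le\langle r_0,E\rangle\le C\|r\|\delta^2\le C\|r\|^{7/3}.$$
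For small $\epsilon_0$, the population version of the right side of (11) is therefore at least $\|r\|^2/2$.

The functions $r$ and $E$ are each of the form $\sum_i\alpha_i\psi_i$, with $\psi_i$ as in Lemma 1(3), where
$$\sum_i|\alpha_i|\le C,\qquad\sum_i|\alpha_i|\|\psi_i\|\le C(\|r\|\log n+1/n).$$
For $r$, this follows from Lemma 3, (6) and (10). For $E$, it follows from (6) and the choice of $\delta$. Let $\beta_n=\log^4n/n$. For $\phi$ of bounded size, Lemma 1(3) gives
$$|(P_n-P)\phi r|+|(P_n-P)\phi E|\le C\|r\|\sqrt{\beta_n}+C\beta_n\le\tfrac14\|r\|^2+C\beta_n . \tag{12}$$
Combining this with (11) yields $\|\dot\theta\|\ge c\|r\|^2-C\beta_n$, which is also true when $r=0$.

Now let
$$Z=2L_n-P_n\eta^2=P_n[(2y-h-f^\star)r].$$
Its population version is $\|r\|^2$, so (12) gives $|Z-\|r\|^2|\le\frac14\|r\|^2+C\beta_n$. The function $Z$ is nonincreasing, and $\dot Z=-2\|\dot\theta\|^2\le-cZ^2$ as long as $Z\ge C\beta_n$. Hence $Z(t)\le C\beta_n+C/(t-t_0)$, and the same bound holds for $\mathcal E(t)$. ∎

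### E.3 Alignment and growth: proof of item 2

Use the reference trajectory of $f=\frac1{2k}\sum_{i\le k}|e_i^\top x|$. Since $\kappa$ is increasing and strictly convex, the maximizers of $G_f$ on $\mathbb S$ are exactly $\pm e_1,\dots,\pm e_k$.

**Alignment of the reference.** Let $\mu_s=\mathbb E[a\|w\|\,\delta_{\hat w}]$, a signed measure of total mass $A(s)$, and let $N(s)=\mathbb E\|\zeta(s)\|^2$. Fix $\alpha>0$. A positive neuron with $G_f(\hat w(s))\le\Gamma-2\alpha$ has $\Psi(s)\le(\Gamma-2\alpha)s$. With positive probability, a neuron is positive and starts in $\{G_f>\Gamma-\alpha\}$, and then $\Psi(s)\ge(\Gamma-\alpha)s$.

By (8), $\mu_s/A(s)$ thus concentrates on the maximizers as $s\to\infty$. By symmetry, it converges to the uniform measure on them. Also $N/A\to2$, and $N'=4\int G_f\,d\mu_s$. Consequently,
$$\frac{N'(s)}{N(s)}\to2\Gamma,\qquad\varpi(s):=\frac1{N(s)}\Big\|\int\sigma_u\,d\mu_s(u)-A(s)f\Big\|\to0 .$$

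Set $\epsilon=\sqrt{\epsilon_0}$, which we may assume is less than $1$. Define $S$ by $\lambda^2A(S)=1-\epsilon$, and $t_0$ by $s(t_0)=S$. Then $\dot s\in[\epsilon,1]$ on $[0,t_0]$, and $t_0\ge S\to\infty$ as $\lambda\to0$. With $\ell(s)=\lambda\sqrt{N(s)}$, we have, for constants independent of $\lambda$,
$$\ell(S)\le C,\qquad\ell(s')\le C\ell(s)e^{-0.95\Gamma(s-s')}\quad\text{for }s'\le s. \tag{13}$$

**Comparison.** Let $\iota$ denote any quantity that, for fixed $\lambda$, tends to $0$ in probability as $\min(n,m)\to\infty$ and $\|f^\star-f\|\to0$. The $\zeta_j$ are i.i.d., and uniformly bounded and Lipschitz on $[0,S]$. By the law of large numbers, uniformly on this interval,
$$\|\theta^0\|\le\ell+\iota,\qquad\|h_{\theta^0}-\lambda^2Af\|\le\varpi\ell^2+\iota .$$
Let $\Delta=\theta-\theta^0$. By (7),
$$\dot\Delta=\dot s\,(J_\theta^*f-J_{\theta^0}^*f)+J_\theta^*(\lambda^2Af-h_\theta)+J_\theta^*(f^\star-f)+e .$$
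As long as $\|\Delta\|\le\ell$, Lemma 2 and (8) give
$$\frac{d}{ds}\|\Delta\|\le\Big(2.8\,\Gamma(1+e^{-s/\pi})+\frac{C\ell^2}{\epsilon}\Big)\|\Delta\|+\frac{C\varpi\ell^3}{\epsilon}+\iota .$$
By (13), $\int_0^S\ell^2\le C$. Since $3\times0.95=2.8+0.05$, Grönwall's inequality and (13) yield
$$\|\Delta\|\le C\ell(s)^3I(s)+\iota,\qquad I(s)=\int_0^s\varpi(s')e^{-0.05\Gamma(s-s')}\,ds',$$
where $C$ depends on $\epsilon$ but not on $\lambda$.

The function $I$ is bounded and tends to $0$ at infinity. The function $\ell$ is bounded on $[0,S]$, and it tends to $0$ on bounded intervals as $\lambda\to0$. Hence $\sup_{[0,S]}\ell^2I\to0$ as $\lambda\to0$. Taking first $\lambda$ and then $\iota$ small, the condition $\|\Delta\|\le\ell$ persists up to $t_0$, and
$$\|h_{t_0}-f^\star\|\le\epsilon\|f\|+o_{\lambda\to0}(1)+\iota .$$
Since $\|f\|\le1/\sqrt2$, this is at most $\epsilon$, so $\mathcal E(t_0)\le\epsilon_0$. ∎

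## F Proof of Theorem 3

Write $\alpha=\|f^\star-\rho-f_\xi\|$ and $\beta=\|\xi\|_4$. For small $\omega$, we have $G\ge\frac1{2\pi}-\alpha-\beta\ge\frac18$ on $\mathbb S$. Let $\lambda^\star\le1$ be given by Theorem 1 for $\gamma=1/8$. By (3), it is enough to find one time $t\le\omega^{-1/3}$ with $\mathcal E(t)\le C\omega$.

**A moving reference point.** Use the reference trajectory of $f=\rho$. Here $G_f(w)=\Gamma\|w\|$, with $\frac1{2\pi}\le\Gamma\le\frac12$, so all neurons move radially. All positive copies of $\zeta$ share the same output weight $a(s)$ and the same hidden norm $b(s)\ge1/2$. The negative copies also share their values.

Since $A'\ge\Gamma/2$, the clock converges to some $s_\infty\le C$, with
$$0<\dot s\le e^{-ct},\qquad s_\infty-s\le C\dot s .$$
The negative reference neurons reach the origin when $\tanh(\Gamma s)=1/2$, where $A=5/6$. Until then, $\dot s\ge1/6$. In particular they are absent at $s_\infty$, so that $\lambda^2a(s_\infty)b(s_\infty)=2$.

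Let $\bar\theta(t)$ be obtained from $\theta^0(t)$ by adding $\frac{\lambda}{\sqrt m}a(s_\infty)\xi(u_j)$ to each positive output weight. By Chebyshev's inequality, the following all hold with probability at least $1-Cm^{-1/2}$:

- $\frac1m\sum_j\xi(u_j)^2\le2\beta^2$;
- $\frac1m\sum_{a_j>0}\sigma_{u_j}$ and $\frac1m\sum_{a_j<0}\sigma_{u_j}$ are within $m^{-1/4}$ of $\rho/2$;
- $\frac1m\sum_{a_j>0}\xi(u_j)\sigma_{u_j}$ is within $m^{-1/4}$ of $f_\xi/2$.

On this event, $\|\bar\theta-\theta^0\|\le C\beta$, and the function $\bar z=f^\star-h_{\bar\theta}-\dot s\rho$ satisfies
$$\|\bar z\|\le\alpha+C\beta\dot s+Cm^{-1/4}. \tag{14}$$

**An energy inequality.** Let $\Delta=\theta-\bar\theta$ and $z=f^\star-h_\theta-\dot s\rho$, and suppose that $\|\Delta\|\le1$. By (7),
$$\dot\Delta=J_\theta^*z+\dot s\,(J_\theta^*\rho-J_{\theta^0}^*\rho)+e,\qquad\|e\|\le C\varepsilon_n' .$$
The vector $\bar\theta-\theta^0$ has only output components, and the output component of $F$ is Lipschitz. Lemma 2 with $q=2$ therefore gives
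$$\langle J_\theta^*\rho-J_{\theta^0}^*\rho,\Delta\rangle\le C(\|\Delta\|^2+\beta^2). \tag{15}$$

Next, $J_\theta\Delta=h_\theta-h_{\bar\theta}+E=\bar z-z+E$, where
$$E=\sum_j\Big[(\bar a_j-a_j)(\sigma_{\bar w_j}-\sigma_{w_j})+(a_j-a_j^0)R_{\bar w_j,w_j}+a_j^0R_{\bar w_j,w_j}\Big].$$
We always have $\|R_{\bar w_j,w_j}\|\le\|\Delta w_j\|$. By Cauchy–Schwarz, the first two terms contribute at most $C(\|\Delta\|+\beta)\|\Delta\|$ to $\|E\|$.

For the third term, note that $|a_j^0|\le C/\sqrt m$. A negative neuron contributes nothing once $\bar w_j=0$, so the negative neurons contribute at most $C\dot s\|\Delta\|$ in total. For a positive neuron, (6) gives $\|R_{\bar w_j,w_j}\|\le C\|\Delta w_j\|^{3/2}\|\bar w_j\|^{-1/2}$, and $\|\bar w_j\|\ge c/\sqrt m$. By Hölder's inequality, the positive neurons contribute at most
$$Cm^{-1/4}\sum_j\|\Delta w_j\|^{3/2}\le C\|\Delta\|^{3/2}.$$
Altogether,
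$$\|E\|^2\le C(\|\Delta\|^3+\beta^4+\dot s\|\Delta\|^2). \tag{16}$$
Moreover, $\langle z,J_\theta\Delta\rangle\le-\frac12\|z\|^2+\|\bar z\|^2+\|E\|^2$. Combining this with (14), (15) and (16),
$$\frac d{dt}\|\Delta\|^2+\|z\|^2\le C\dot s\,(\|\Delta\|^2+\beta^2)+C\|\Delta\|^3+C\omega .$$

**Conclusion.** We have $\int_0^\infty\dot s\,dt\le C$ and $\|\Delta(0)\|^2+\beta^2\le C\omega^{2/3}$. As long as $\|\Delta\|^2\le C_1\omega^{2/3}\le1$, Grönwall's inequality gives
$$\|\Delta(t)\|^2+\int_0^t\|z\|^2\le C_2\big(\omega^{2/3}+(1+C_1^{3/2})\,\omega t\big),$$
where $C_2$ does not depend on $C_1$.

Take $C_1=3C_2$ and $T=\omega^{-1/3}/(1+C_1^{3/2})$. On $[0,T]$ the right side is at most $2C_2\omega^{2/3}$, so the bound on $\Delta$ persists on the whole interval. There is thus a time $t\in[T/2,T]$ with $\|z\|^2\le C\omega$. At that time, $\dot s^2\le e^{-cT}\le C\omega$, and therefore
$$\mathcal E(t)=\|z+\dot s\rho\|^2\le C\omega .\qquad∎$$
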